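# Interference fringes and the least number of pinwheels in bounded, non-fading longitudinal maps of one wavelength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinwheels in maps of orientation preference are the zeros of a planar field. Lee, Yahyanejad and Kardar observed that if this field is a vector which rotates together with the cortex, then linear development selects its longitudinal or its transverse part. They argued that this selection forces pinwheels. We ask how many it forces when no randomness is assumed. We consider bounded vector fields on the plane that have exactly one wavelength, are purely longitudinal or purely transverse, and whose mean square over large discs stays away from zero. Every such field has at least $cR^{3/2}$ zeros in the disc of radius $R$ for all large $R$, with $c>0$ depending on the field. The exponent cannot be raised: one such field has only $R^{3/2+o(1)}$ zeros along a sequence of radii. Another has $O(R^{7/4}\log^4R)$ zeros at all large radii, so a positive density of pinwheels is not forced.

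## I. Introduction

Orientation preference varies smoothly over the visual cortex except at isolated pinwheels, and their number is a basic test for models of development. Wolf and Geisel [1] showed that the Gaussian patterns produced by linear growth at wavelength $\Lambda$ carry at least $\pi/\Lambda^2$ pinwheels per unit area. In the models they considered, nonlinear evolution can later remove the pinwheels and leave a *rainbow*, such as $\mathbf s=(\cos x,\sin x)$.

Lee, Yahyanejad and Kardar (LYK) [2] required invariance only under joint rotations of the vector $\mathbf s$ and the position $\mathbf r=(x,y)$. The linear evolution is then
$$
\partial_t\tilde s_\alpha(\mathbf q)=\sum_\beta\big[J(q)\delta_{\alpha\beta}+q_\alpha q_\beta K(q)\big]\tilde s_\beta(\mathbf q).\tag{1}
$$
For $K\ne0$ the longitudinal and transverse components grow at different rates, and one of them takes over. LYK drew two conclusions.

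*(a)* The density of zeros of a Gaussian pattern rises, by a factor which they estimated as $\sqrt2$ and measured as $1.12$.

*(b)* A field dominated by one component cannot be a rainbow.

Statement *(a)* concerns an ensemble. Statement *(b)* suggests something stronger, namely that a single polarization forces pinwheels in every individual map. We determine how far this is true for the fields made up of the fastest growing modes of Eq. (1).

Section II reviews what is known about zeros of such fields. Section III states a lower bound of order $R^{3/2}$ for bounded maps that do not fade at infinity, together with two constructions that limit any improvement. Complete proofs are in the supporting information.

## II. Earlier evidence on zeros of longitudinal fields

Choose units in which $\Lambda=2\pi$. We call a real vector field $\mathbf s$ on the plane a **pure map** if it is bounded, satisfies $\Delta\mathbf s+\mathbf s=0$, and has either zero curl or zero divergence. Turning every vector by $90^\circ$ exchanges the two cases and preserves the zeros and their winding numbers. We therefore treat only the longitudinal case. There $u=-\operatorname{div}\mathbf s$ is bounded, and
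$$
\mathbf s=\nabla u,\qquad \Delta u+u=0 .
$$
Let $N(R)$ be the number of zeros of $\mathbf s$ in the disc $D_R$ of radius $R$ about the origin. The map is **non-fading** if
$$
\liminf_{R\to\infty}R^{-2}\int_{D_R}|\mathbf s|^2>0 .
$$
This says that the average selectivity does not vanish.

For the isotropic Gaussian solution of $\Delta u+u=0$, the mean of $N(R)$ is $R^2/(2\sqrt3)$ [3], so the exact factor in *(a)* is $2/\sqrt3$. Enciso, Peralta-Salas and Romaniega [4] found Gaussian solutions for which the mean count has any exponent between $1$ and $2$. Those with exponent below $2$ all fade.

Without randomness, Eremenko, Jakobson and Nadirashvili [5] conjectured that every bounded solution has infinitely many critical points. Our question is the rate of growth in the non-fading case. The closest results concern eigenfunctions on closed surfaces. Gu and Yau [6] proved that the number of critical points tends to infinity on every orientable surface other than the torus. Xie, Yau and Zhang [7] obtained a sharp lower bound, valid also on flat tori, which in our units is *linear* in the diameter of the surface.

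A transverse pure map is also a steady Euler flow. For these there are rigidity theorems in the absence of stagnation points [8, 9], but they do not count such points.

## III. Counting pinwheels in pure maps

### A. Lower bound

If the zeros of $\mathbf s$ are not isolated, then $N(R)$ is infinite for large $R$. Otherwise let $N_+(R)$ count the zeros of winding number $+1$ in $D_R$. Put
$$
I(R)=\frac1R\int_{D_R}|\mathbf s|^2 .
$$

**Theorem 1.** *For every pure map with isolated zeros there is a constant $C$, depending on the map, such that*
$$
I(R)^{3/2}\le C\,\big[N_+(CR)+R\big]\qquad\text{for all }R\ge1.\tag{2}
$$
*In particular, every non-fading pure map has $N(R)\ge cR^{3/2}$ for some $c>0$ and all large $R$.*

Each hypothesis in the last statement is needed, as the following examples show for any $\epsilon>0$.

- *One polarization.* The field $(\cos x,\epsilon\sin x)$ has no zeros.
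- *One wavelength.* Let $a(y)\ge1$ be bounded, with $a'>0$ and spectrum in $[-\epsilon,\epsilon]$. For instance, take $a'$ to be a sum of two shifted Fejér kernels with no common zero. Then $\nabla[a(y)\cos x]$ has no zeros.
- *Boundedness.* The field $\nabla[e^{\epsilon y}\cos(\sqrt{1+\epsilon^2}\,x)]$ has no zeros.
- *No fading.* Theorem 1.3 of Ref. [4] gives decaying solutions with $N(R)$ of order $R$.

It also matters that one map is followed through all radii. The potential $\cos(x\sqrt{1-R^{-2}})\cos(y/R)$, which is tailored to $D_R$, has only $O(R)$ critical points there. This is essentially the example that makes the linear bound of Ref. [7] sharp on the flat torus.

The mechanism can be described informally. A map with few pinwheels looks like a plane wave in most places, and its pinwheels are the points where the height of a crest is stationary. A fixed map with isolated zeros contains waves in at least two directions. By conservation of flux, a wave cannot thin out faster than a cylindrical one, whose amplitude is $R^{-1/2}$. Where it crosses the dominant wave it leaves interference fringes on the crests. The heights of the crests in $D_R$ then have total variation at least of order $R^2\cdot R^{-1/2}$. Since the heights are bounded, they must turn around about $R^{3/2}$ times.

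### B. Constructions

**Theorem 2.** *There are non-fading pure maps, with only nondegenerate zeros, of each of the following kinds.*

*(i) A map with* $\displaystyle\liminf_{R\to\infty}\frac{\log N(R)}{\log R}=\frac32$.

*(ii) A map with $N(R)\le CR^{7/4}(\log R)^4$ for all $R\ge2$.*

Part (i) shows that the exponent in Theorem 1 is optimal. Part (ii) shows that the density of pinwheels can exist and equal zero.

Both maps are perturbations of the stripe $u=\cos x$. In (i), at selected radii, the oblique waves are gathered into a few beams of width about $\sqrt R$, and most pinwheels lie inside the beams. In (ii), the crests are given a slow modulation with slope about $R^{-1/4}$, which hides most of the fringes.

## IV. Conclusions

Selection of one polarization does force pinwheels in each individual map, provided that the map is bounded, has one wavelength and does not fade. The largest exponent guaranteed at all large radii is exactly $3/2$. This exceeds the linear law for closed surfaces [7], but falls short of the area law. The positive density found by LYK therefore depends on the statistics of the initial condition as well as on symmetry.

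We have not found the infimum of the exponents $\gamma$ for which a non-fading pure map can have $N(R)=O(R^\gamma)$ at *all* radii. The two theorems place it in $[3/2,7/4]$. Our results use the vector representation of LYK. They do not cover order parameters that turn by twice the angle of rotation, nor the nonlinear stage of development; for both see Ref. [10].

---

## SUPPORTING INFORMATION

By a *wave* we mean a bounded solution of $\Delta u+u=0$ on the plane. All derivatives of a wave are bounded. Its spectrum, the support of its Fourier transform, lies in the unit circle. By the Paley–Wiener–Bernstein theorem it extends to an entire function with $|u(\mathbf r+i\mathbf r')|\le e^{|\mathbf r'|}\sup|u|$.

For a smooth function $m$ on the unit circle, $u_m$ denotes the result of applying a smooth, compactly supported extension of $m$ as a Fourier multiplier. The Fejér means of $u$ in the polar angle have the form
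$$
\int_{|\mathbf k|=1}e^{i\mathbf k\cdot\mathbf r}a(\mathbf k)\,d\mathbf k,\qquad a\text{ smooth}.\tag{3}
$$
They converge to $u$ boundedly and locally uniformly, with all derivatives. Hence $u_m$ does not depend on the extension, and identities between such multipliers can be checked on the functions (3).

Constants $C,c>0$ may depend on the map and on fixed auxiliary functions, but not on $R$ or on position. Until Theorem 1 is proved, $u$ is a real wave and $\mathbf s=\nabla u$ has isolated zeros. Moving the origin only changes the constant in (2), so we assume $\mathbf s(0)\ne0$.

### Bending of the Field and the Number of Zeros

Let $\theta$ be the angle of $\mathbf s$, let $H$ be the Hessian of $u$, and put
$$
P=\tfrac12\big(u^2+|\nabla u|^2\big),\qquad \boldsymbol\tau=(-u_y,u_x)/|\mathbf s| .
$$
The equation for $u$ gives
$$
P_y=u_xu_{xy}-u_yu_{xx}=|\mathbf s|^2\theta_x,\qquad P_x=u_yu_{xy}-u_xu_{yy}=-|\mathbf s|^2\theta_y .
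$$
Away from the zeros, define the *bending density*
$$
\beta=|\mathbf s|^2|\nabla\theta|^2=\frac{|\nabla P|^2}{|\mathbf s|^2}=|H\boldsymbol\tau|^2 .\tag{4}
$$
It is bounded, and $\beta\,dx\wedge dy=d\theta\wedge dP$. Its integral is the total curvature of Ref. [9]. The identity behind the first lemma is the planar form of Proposition 2.2 of Gu and Yau [6], who credit a related identity to Zelditch.

**Lemma 1.** *For large $R$, $\int_{D_R}\beta\le C[N_+(2R)+R]$.*

*Proof.* Choose $\rho\in[R,2R]$ such that $\partial D_\rho$ contains no zero and the Bessel function satisfies $|J_0(\rho)|\ge c\rho^{-1/2}$. Let $F$ be smooth, with $F(0)=0$ and $0\le F'\le1$, and constant near each of the finitely many values of $P$ at zeros $\mathbf p\in D_\rho$. Remove small discs around these zeros. Stokes' theorem gives
$$
\int_{D_\rho}F'(P)\beta=2\pi\sum_{\mathbf p}\operatorname{ind}(\mathbf p)F(P(\mathbf p))-\oint_{\partial D_\rho}F(P)\,d\theta .
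$$
Zeros with $u(\mathbf p)=0$ contribute nothing. At the others $\operatorname{tr}H\neq0$, so $H$ has rank at least one and the index is $-1$, $0$ or $1$. Let $F'$ increase to $1$ off the excluded values. Since $\nabla P=0$ almost everywhere on each level set of $P$, we obtain
$$
\int_{D_\rho}\beta\le C N_+(\rho)+C\oint_{\partial D_\rho}|d\theta| .
$$

The last integral equals $\int_0^\pi n(\alpha)\,d\alpha$, where $n(\alpha)$ counts the zeros in one period of
$$
f_\alpha(t)=\mathbf e_\alpha\cdot\mathbf s(\rho\cos t,\rho\sin t),\qquad \mathbf e_\alpha=(\cos\alpha,\sin\alpha).
$$
This function is entire, and it is bounded by $e^{C\rho}$ for $|\operatorname{Im}t|\le2\pi$. Its mean is $J_0(\rho)\,\mathbf e_\alpha\cdot\mathbf s(0)$. Apply Jensen's inequality to the discs of radii $\pi$ and $2\pi$ about a real maximum point of $|f_\alpha|$. It gives
$$
n(\alpha)\le C\rho+C\big|\log|\mathbf e_\alpha\cdot\mathbf s(0)|\big| .
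$$
The integral over $\alpha$ is $O(R)$. ∎

### Approximation by Plane Waves

Let $\mathcal V$ be the set of plane waves $A\cos(\mathbf k\cdot\mathbf r+\phi)$ with $A\ge0$ and $|\mathbf k|=1$. Define the local average
$$
\bar\beta(\mathbf r)=\int(1+|\mathbf r-\mathbf r'|)^{-4}\beta(\mathbf r')\,d^2r' .
$$

**Lemma 2.** *For each $\mathbf r_0$ there is $v\in\mathcal V$ such that $g=u-v$ and its first and second derivatives are bounded at every $\mathbf r$ by*
$$
C(1+|\mathbf r-\mathbf r_0|)^6\,\bar\beta(\mathbf r_0)^{1/2}.
$$

*Proof.* Let $d(\mathbf a)=\min_{v\in\mathcal V}\sup_{D_1(\mathbf a)}|u-v|$, and let $v_{\mathbf a}$ be a minimizer.

*Step 1.* Turán's lemma [11] states that a sum $f$ of $n$ exponentials with real frequencies obeys
$$
\sup_{\mathcal I}|f|\le(C|\mathcal I|/|\mathcal I'|)^{n-1}\sup_{\mathcal I'}|f|
$$
for intervals $\mathcal I'\subset\mathcal I$, with $C$ absolute. Applied on lines through $\mathbf a$, it gives
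$$
\sup_{D_\ell(\mathbf a)}|v-v'|\le C\ell^3\sup_{D_{1/2}(\mathbf a)}|v-v'|\qquad(v,v'\in\mathcal V,\ \ell\ge1).
$$
If $|\mathbf a-\mathbf b|\le\frac12$, then $|v_{\mathbf a}-v_{\mathbf b}|\le d(\mathbf a)+d(\mathbf b)$ on $D_{1/2}(\mathbf a)$. Summing along a segment in steps of length at most $\frac12$ yields
$$
\sup_{D_\ell(\mathbf a)}|u-v_{\mathbf a}|\le C\ell^4\sup_{D_\ell(\mathbf a)}d .\tag{5}
$$

*Step 2.* We claim that for each $\delta>0$ there is $C_\delta$ such that every nonzero real wave satisfies
$$
d(\mathbf a)\le\delta\min_{v\in\mathcal V}\sup_{D_2(\mathbf a)}|u-v|+C_\delta\Big(\int_{D_2(\mathbf a)}\beta\Big)^{1/2}.\tag{6}
$$
Suppose not. After translating, rotating and multiplying by constants, we find waves
$$
u_j=A_j\cos(x+\phi_j)+g_j,\qquad \sup_{D_2}|g_j|=1,\qquad d_j(0)>\delta,\qquad \int_{D_2}\beta_j\to0 .
$$
Pass to a subsequence along which $\phi_j\to\phi$, $g_j\to g$ in $C^2_{\rm loc}(D_2)$, and $A_j$ has a finite or infinite limit.

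If the limit is finite, $u_j$ converges to a solution $u_\infty$ in $D_2$, which has $\nabla P=0$ by (4). Either $u_\infty=0$, or its gradient has constant direction on an open set. In the second case a directional derivative of $u_\infty$ vanishes identically, by analyticity. In both cases $u_\infty\in\mathcal V$, contradicting $d_j(0)>\delta$.

If $A_j\to\infty$, write $X=x+\phi$ and
$$
Q=g\cos X-g_x\sin X .\tag{7}
$$
Then $\nabla P_j/A_j\to\nabla Q$, while $|\nabla P_j|^2/A_j^2\le C\beta_j$ locally. Hence $\nabla Q=0$. Since $Q_x=g_{yy}\sin X$, we have $g=g_0(x)+yg_1(x)$, where $g_0$ and $g_1$ are combinations of $\cos X$ and $\sin X$. The equation $Q_y=0$ removes the cosine from $g_1$, so
$$
g=a\cos X+(b+b'y)\sin X .
$$
Now change the amplitude of $A_j\cos(x+\phi_j)$ by $a$, its phase by $-b/A_j$, and its direction by the angle $-b'/A_j$. The resulting plane wave differs from $u_j$ by $o(1)$ on $D_1$. This is again a contradiction, and (6) follows.

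*Step 3.* Let $S=\sup_{\mathbf a}(1+|\mathbf a-\mathbf r_0|)^{-2}d(\mathbf a)$. It is finite because $u$ is bounded. Equation (6), with (5) for $\ell=2$, gives
$$
S\le C\delta S+C_\delta'\,\bar\beta(\mathbf r_0)^{1/2}.
$$
For small $\delta$ this implies $S\le C\bar\beta(\mathbf r_0)^{1/2}$. Then (5) bounds $g=u-v_{\mathbf r_0}$ as claimed, and interior estimates bound its derivatives. ∎

### Fringes Seen on the Crests

By (4), $|\nabla P|$ is bounded by the square root of $\beta$. The next lemma is the main step. It bounds the oscillating part of $P$ by the *first* power of the averaged bending.

**Lemma 3.** *If $\hat\psi$ is smooth and compactly supported in $\{0<|\mathbf p|<2\}$, then $|\psi*P|\le C_\psi\bar\beta$ everywhere.*

*Proof.* Use coordinates centered at the point in question, in which the plane wave of Lemma 2 is $v=A\cos X$ with $X=x+\phi$. This replaces $\psi$ by a rotated copy. All bounds below are uniform in the rotation and in $\phi$. Write $\varepsilon=\bar\beta(0)$. Let $G(\mathbf r)=C(1+|\mathbf r|)^6\sqrt\varepsilon$ bound $g$ and its first two derivatives on the closed unit disc about $\mathbf r$.

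*Step 1.* We show that at each point $(x,y)$ with $X\in\pi\mathbb Z$,
$$
A|g_y(x,y)|\le 100\,G(x,y)^2+18\int_{-1}^1\beta(x+t,y)\,dt .\tag{8}
$$
This is clear if $G\ge A/100$. Otherwise, on the segment $(x+t,y)$ with $|t|\le1$, we have $A/2\le|u_{xx}|\le2A$ and $|u_{xy}|\le G$. Also $|u_x|\le G$ at $t=0$. Hence $u_x$ vanishes at some $t_0$ with $|t_0|\le2G/A$.

Let $\mu\le G$ be the value of $|u_y|=|g_y|$ at $t_0$. Then
$$
|g_y(x,y)|\le\mu+2G^2/A .
$$
If $\mu=0$ we are done. If not, then for $|t-t_0|\le\mu/4A$ we have $|u_x|\le\mu/2\le|u_y|$. On this interval $|\tau_x|\ge1/\sqrt2$, so
$$
|H\boldsymbol\tau|\ge\frac{A}{2\sqrt2}-G\ge\frac A3 .
$$
Thus $\int\beta\,dt\ge A\mu/18$, which proves (8).

*Step 2.* With $Q$ as in (7),
$$
P=\tfrac12A^2+AQ+\tfrac12\big(g^2+|\nabla g|^2\big).
$$
The constant contributes nothing to $\psi*P(0)$, and the last term contributes $O(\varepsilon)$ by Lemma 2. The middle term contributes $A\int g\Psi$, where
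$$
\Psi(\mathbf r)=\psi(-\mathbf r)\cos X+\partial_x[\psi(-\mathbf r)\sin X].
$$
The spectrum of $\Psi$ stays a fixed distance from $(\pm1,0)$, because $\hat\psi$ vanishes near $|\mathbf p|=0$ and $|\mathbf p|=2$.

Since $g$ is a wave, $\int g\Psi$ is unchanged when $\hat\Psi$ is multiplied by a smooth cutoff equal to $1$ near the unit circle. For a thin enough cutoff, the new $\Psi$ has spectrum in $\{|q_x|\le1-c,\ |q_y|\ge c\}$. It can then be written as $-\partial_y\Phi$, where $\Phi$ has the same spectrum and lies in a fixed bounded set of Schwartz functions.

For each $y$, the function $x\mapsto\Phi g_y$ is Schwartz with spectrum in $(-2,2)$. Poisson summation therefore gives the exact sampling formula
$$
\int g\Psi=\int\Phi g_y=\pi\sum_{x:\,X\in\pi\mathbb Z}\int\Phi(x,y)\,g_y(x,y)\,dy .
$$
By (8) and the rapid decay of $\Phi$, we get $A|\int g\Psi|\le C\varepsilon$. ∎

The next lemma uses the fact that a nonzero sum of two unit vectors determines the pair. This observation goes back to Zygmund [12], and Ref. [7] applies it to $P$ on flat tori.

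**Lemma 4.** *Let $m,m'$ be smooth functions on the circle with $\mathbf k\ne\pm\mathbf k'$ whenever $\mathbf k\in\operatorname{supp}m$ and $\mathbf k'\in\operatorname{supp}m'$. Then for large $R$,*
$$
\int_{D_R}|u_mu_{m'}|\le C\,[N_+(4R)+R].
$$

*Proof.* Each $\mathbf p$ with $0<|\mathbf p|<2$ equals $\mathbf k+\mathbf k'$ for a unique unordered pair of unit vectors, which depends smoothly on $\mathbf p$. Put
$$
\hat\psi(\mathbf p)=\frac{m(\mathbf k)m'(\mathbf k')+m(\mathbf k')m'(\mathbf k)}{1-\mathbf k\cdot\mathbf k'} .
$$
This satisfies the hypothesis of Lemma 3. For a function of the form (3),
$$
P=\tfrac12\iint(1-\mathbf k\cdot\mathbf k')\,a(\mathbf k)a(\mathbf k')\,e^{i(\mathbf k+\mathbf k')\cdot\mathbf r}\,d\mathbf k\,d\mathbf k' ,
$$
so $\psi*P=u_mu_{m'}$. The identity passes to all waves, and hence $|u_mu_{m'}|\le C\bar\beta$. Since $\beta$ is bounded, $\int_{D_R}\bar\beta\le C\int_{D_{2R}}\beta+C$. Now apply Lemma 1. ∎

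### Crossing of Two Currents

We prove Theorem 1 by showing that two pieces of $u$ must overlap far from the origin. The argument pairs two conserved currents, as in the div–curl lemma [13]. We may assume that $I=I(R)$ is large, since otherwise (2) is trivial. As $I\le CR$, the radius $R$ is then large too.

*Step 1: the strong wave.* The zeros are isolated, so $u\notin\mathcal V$. The spectrum of $u$ therefore contains two non-parallel vectors $\mathbf k_1,\mathbf k_2$. For a small fixed $\eta<1/10$, choose a smooth, real, even partition of unity $m_1+m_2=1$ on the circle, with $m_i$ supported in $\{|\mathbf k\times\mathbf k_i|\ge4\eta\}$.

Green's formula gives $\int_{D_R}u^2=RI+O(R)$. For one of the two indices, $\int_{D_R}u_{m_i}^2$ is at least a quarter of this. Rotate the coordinates so that $\mathbf k_i=(0,1)$. Then $u_{m_i}=U+\bar U$, where $U$ is the part with $k_x\ge4\eta$. For some $|x_0|\le R$,
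$$
\int_{-R}^R|U(x_0,y)|^2\,dy\ge cI .\tag{9}
$$

The current $\operatorname{Im}(\bar U\nabla U)$ is bounded and has zero divergence. Let $Y$ be its Lipschitz stream function:
$$
dY=\operatorname{Im}(\bar UU_x)\,dy-\operatorname{Im}(\bar UU_y)\,dx,\qquad Y(0)=0 .
$$
We claim that on any segment from $\mathbf a$ to $\mathbf b$ whose unit direction $\mathbf t$ has $t_y>0$ and $|t_x|\le2\eta$,
$$
Y(\mathbf b)-Y(\mathbf a)\ge\frac\eta2\int_{[\mathbf a,\mathbf b]}|U|^2-C .\tag{10}
$$

To see this, put $\mathbf n=(t_y,-t_x)$ and $\lambda(\xi)=\sqrt{1-\xi^2}$. Every unit vector with $k_x\ge4\eta$ has $\mathbf k\cdot\mathbf n=\lambda(\mathbf k\cdot\mathbf t)\ge\eta$. Let $f$ be the restriction of $U$ to the line, and let $\lambda f$ denote the action of the multiplier $\lambda$. The derivative of $Y$ along the line is $\operatorname{Re}(\bar f\,\lambda f)$.

On the interval where $\lambda\ge\eta$, write $\lambda=\eta/2+\lambda_1^2$ with $\lambda_1$ real, smooth and compactly supported. The multiplier $\lambda_1$ is self-adjoint and has a Schwartz kernel. Since $f$ is bounded, the integrals of $\bar f\,\lambda_1^2f$ and $|\lambda_1f|^2$ over a segment differ by $O(1)$. Indeed, only pairs of points on opposite sides of an endpoint contribute to the difference. This proves (10).

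By (9) and (10), there is a fixed $c_0>0$ such that $Y(x_0,R)\ge4c_0I$ or $Y(x_0,-R)\le-4c_0I$. Replacing $u(\mathbf r)$ by $u(-\mathbf r)$ changes $Y(\mathbf r)$ to $-Y(-\mathbf r)$, so we may assume the first case. Only four configurations have arisen, so all constants remain independent of $R$.

Let $L=C_1R$, and consider the triangle
$$
T=\{|x|\le\eta y,\ y\le L\}.
$$
If $C_1$ is large, (10) applies to each segment from $(x_0,R)$ to the top side of $T$. Hence $Y\ge3c_0I$ on that side.

*Step 2: the weak wave.* Let $V=u_m$, where $m$ is supported in $\{k_y>0,\ |k_x|\le\eta/4\}$ and equals $1$ near $(0,1)$. Then $V\ne0$. Since $V(\cdot,y)=e^{iy\lambda}V(\cdot,0)$, also $V(\cdot,0)\neq0$. For $a$ smooth and compactly supported in $(-\eta/2,\eta/2)$, put
$$
h(x,y)=\int e^{i[\xi x+\lambda(\xi)y]}a(\xi)\,d\xi,
$$
$$
\omega=(\bar Vh_y-h\bar V_y)\,dx-(\bar Vh_x-h\bar V_x)\,dy .
$$
The form $\omega$ is closed, and $h$ decays rapidly in $x$. So the integral of $\omega$ over every horizontal line has the same value
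$$
\gamma_0=2i\int\bar V(x,0)\,(\lambda h)(x,0)\,dx .
$$
Because $V(\cdot,0)$ is nonzero with spectrum in $[-\eta/4,\eta/4]$, we can fix $a$ so that $\gamma_0\ne0$.

Since $\lambda''\neq0$, stationary phase gives
$$
|h|+|\nabla h|\le C(1+|\mathbf r|)^{-1/2}.\tag{11}
$$
In the region $|x|\ge\eta|y|$ the phase has no stationary point, and the bound improves to $C(1+|\mathbf r|)^{-3}$.

*Step 3: the overlap.* Choose a smooth $F$ with $0\le F'\le1$, equal to $0$ below $c_0I$ and to $c_0I$ above $3c_0I$. By Stokes' theorem,
$$
\int_TF'(Y)\,dY\wedge\omega=\oint_{\partial T}F(Y)\,\omega .
$$
The top side contributes $c_0I\,(|\gamma_0|+O(L^{-2}))$ in modulus. The slanted sides contribute $O(1)$, because $F(Y)\le C|\mathbf r|$. So the right side has modulus at least $cI$.

On the left, $F'(Y)\neq0$ implies $|\mathbf r|\ge cI$, since $Y$ is Lipschitz and $Y(0)=0$. Using (11) and $|\nabla Y|\le C|U|$, we obtain
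$$
I^{3/2}\le C\int_{D_{2L}}|U|\,\big(|V|+|V_x|+|V_y|\big).
$$
Lemma 4 applies to each of the three products, and gives $I^{3/2}\le C[N_+(8L)+L]$. This is (2). For a non-fading map $I(R)\ge cR$ at large $R$, and the last statement of Theorem 1 follows. ∎

### Zeros of Random Superpositions

The maps of Theorem 2 are found by choosing coefficients at random. We use an elementary form of the Kac–Rice bound [14].

**Lemma 5.** *Let $u=u_0+\sum_jc_jf_j$, where $u_0,f_j$ are real waves, $\sum_j\sup|f_j|<\infty$, and the $c_j$ are independent and uniform on $[-1,1]$. Let $W$ and $\delta>0$ be Borel functions on a closed disc $\Omega$. Suppose that at each $\mathbf r\in\Omega$:*

- *$|\det H|\le W(\mathbf r)$ for all choices of coefficients;*
- *$|\nabla f_i\times\nabla f_j|\ge\delta(\mathbf r)$ for some pair $i,j$.*

*Then almost surely the critical points in $\Omega$ are nondegenerate, and their mean number is at most $\frac14\int_\Omega W/\delta$.*

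*Proof.* Split $\Omega$ into countably many Borel sets, on each of which one pair $i,j$ works. For such a set, freeze the other coefficients. Wherever $\nabla f_i\times\nabla f_j\ne0$, the equation $\nabla u(\mathbf r)=0$ is equivalent to $(c_i,c_j)=\Gamma(\mathbf r)$ for a smooth map $\Gamma$. Differentiating this equation gives
$$
|\det\nabla\Gamma|=\frac{|\det H|}{|\nabla f_i\times\nabla f_j|},
$$
with $H$ evaluated at the coefficients $\Gamma(\mathbf r)$. The area formula on $\Gamma^{-1}([-1,1]^2)$ gives the bound, and Sard's theorem gives nondegeneracy. ∎

Our building blocks are beams. Fix a smooth $\nu\ge0$ with integral $1$ and support in $[-\frac1{10},\frac1{10}]$. For a unit vector $\mathbf k$ and a width $w\ge1$, put
$$
b_{\mathbf k,w}(\mathbf r)=\int e^{i\boldsymbol\kappa(t)\cdot\mathbf r}\nu(t)\,dt,\qquad \boldsymbol\kappa(t)=\sqrt{1-t^2/w^2}\;\mathbf k+\frac tw\,\mathbf k^\perp .
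$$
Write $r_\parallel=\mathbf k\cdot\mathbf r$ and $r_\perp=\mathbf k^\perp\cdot\mathbf r$. We need two properties.

**(B1)** For $|r_\parallel|\le w^2$ and any $M$, the beam and its first two derivatives are bounded by $C_M(1+|r_\perp|/w)^{-M}$. This follows by integrating by parts in $t$.

**(B2)** For $|r_\parallel|\le w^2$ and $|r_\perp|\le w$, the phase $\boldsymbol\kappa\cdot\mathbf r$ is within $0.11$ of $r_\parallel$. If $\kappa_y$ has one sign on the support of $\nu$, it follows that the real or the imaginary part $f$ of the beam has $|f_y|\ge\frac12\min|\kappa_y|$. The cross product of $\nabla f$ with one of $\nabla\cos x$, $\nabla\sin x$ is then at least $\frac13\min|\kappa_y|$ in modulus.

Below, the letters $\zeta$ denote independent complex variables whose real and imaginary parts are independent and uniform on $[-1,1]$.

### A Map with Exponent 3/2 along a Sequence of Radii

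Let $\mathcal K$ be the set of complex measures on the unit circle with total variation at most $\frac14$. In the weak-\* topology it is compact and metrizable. For $\mu\in\mathcal K$ put
$$
u^\mu=\cos x+\operatorname{Re}\int e^{i\mathbf k\cdot\mathbf r}\,d\mu(\mathbf k).
$$
Then $|\nabla u^\mu|\ge|\sin x|-\frac14$, so $\nabla u^\mu$ is a non-fading pure map. Moreover, $u^\mu$ depends continuously on $\mu$ in $C^2_{\rm loc}$.

Let $\mathcal O_n$ consist of the $\mu$ for which, for some $R>n$, the critical points of $u^\mu$ in $\overline{D_R}$ are nondegenerate and fewer than $R^{3/2+1/n}$. By the inverse function theorem, $\mathcal O_n$ is open. We show that it is dense.

The finite sums $\mu_0=\sum_i\mu_i\delta_{\mathbf k_i}$ with $\sum|\mu_i|<\frac14$ and $\mathbf k_i\ne(\pm1,0)$ are dense in $\mathcal K$. Fix one of them and a neighborhood of it. Put $M=2n$ and $w_l=2^l\sqrt R$, and let $\mathbf k_*$ be a unit vector with $y$-component $1/R$. Consider
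$$
u=\cos x+\operatorname{Re}\sum_i\mu_ib_{\mathbf k_i,w_0}+\sigma\operatorname{Re}\Big[\zeta e^{ix}+\zeta_*e^{i\mathbf k_*\cdot\mathbf r}+\sum_i\sum_{l\ge0}2^{-Ml}\zeta_{il}\,b_{\mathbf k_i,w_l}\Big].
$$
The beam $b_{\mathbf k,w}$ comes from a probability measure that tends to $\delta_{\mathbf k}$ as $w\to\infty$. So for a small fixed $\sigma>0$ and all large $R$, every realization equals $u^\mu$ for some $\mu$ in the given neighborhood. Constants may now depend on $\mu_0$, $\sigma$ and $n$.

Define the envelope
$$
E(\mathbf r)=\sum_i\big(1+|\mathbf k_i^\perp\cdot\mathbf r|/\sqrt R\big)^{-M}.
$$
Apply (B1) with exponent $M+1$ and sum over $l$. On $\overline{D_R}$, the beams together contribute at most $CE$ to each second derivative of $u$. Hence $|u_{yy}|\le C(E+R^{-2})$ and $|u_{xy}|\le C(E+R^{-1})$. As $E$ is bounded, we may take $W=C(E+R^{-2})$.

To find $\delta$, choose the index $i$ of the largest term of $E$, and the least $l$ with $w_l\ge|\mathbf k_i^\perp\cdot\mathbf r|$. By (B2), this beam supplies a cross product of at least $cE$. The wave $e^{i\mathbf k_*\cdot\mathbf r}$ similarly supplies $c/R$. So we may take $\delta=c\max(E,R^{-1})$.

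By Lemma 5, the mean number of critical points in $\overline{D_R}$ is at most
$$
C\int_{D_R}\big[\min(1,RE)+R^{-1}\big]\le CR^{3/2+1/M}.
$$
For large $R$ this is less than $R^{3/2+1/n}$, so some realization belongs to $\mathcal O_n$. Thus $\mathcal O_n$ is dense.

By Baire's theorem there is a $\mu\in\bigcap_n\mathcal O_n$. Its map has only nondegenerate zeros, and $\liminf\log N(R)/\log R\le3/2$. Theorem 1 gives the reverse inequality. This proves Theorem 2(i). ∎

### A Map with Zero Density

For $j\ge1$, let $b_j$ be a beam of width $w_j=2^j$ whose direction has $y$-component $\alpha_j=2^{-j/4}$. For this beam, $\alpha_j/2\le\kappa_y\le2\alpha_j$ and $|d\kappa_y/dt|\le C\alpha_j$. Put
$$
u=\cos x+\frac1{100}\operatorname{Re}\Big[\zeta e^{ix}+\sum_{j\ge1}j^{-2}\zeta_jb_j\Big].
$$
Every realization has the form $u^\mu$ with $\mu\in\mathcal K$, and so gives a non-fading pure map. In Lemma 5 we may take
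$$
W=C\sum_j|\partial_y^2b_j|+C\Big(\sum_j|\partial_x\partial_yb_j|\Big)^2 .
$$

Fix $r_\parallel$ with $|r_\parallel|\le R$. As a function of $r_\perp/w_j$, the derivative $\partial_y^2b_j$ is the Fourier transform of a function $f(t)$ with
$$
\|f\|_2\le C\alpha_j^2,\qquad\|f'\|_2\le C\alpha_j^2(1+R/w_j^2).
$$
The inequality $\|\hat f\|_1\le C\|f\|_2^{1/2}\|f'\|_2^{1/2}$ and the pointwise bound $|\partial_y^2b_j|\le4\alpha_j^2$ give
$$
\int_{D_R}|\partial_y^2b_j|\le C\,w_j^{-1/2}R\,\min\big(w_j+\sqrt R,\;R\big).
$$
The sum over $j$ is $O(R^{3/2})$. In the same way, Plancherel's theorem and the pointwise bound $|\partial_x\partial_yb_j|\le2\alpha_j$ give
$$
\|\partial_x\partial_yb_j\|_{L^2(D_R)}\le C\,w_j^{-1/4}\big[R\min(w_j,R)\big]^{1/2}.
$$
Here the sum over $j$ is $O(R^{3/4})$. Therefore $\int_{D_R}W\le CR^{3/2}$.

For $R=2^j$, property (B2) applies to $b_j$ throughout $\overline{D_R}$, so we may take $\delta=cj^{-2}R^{-1/4}$. By Lemma 5, the mean of $N(2^j)$ is at most $Cj^22^{7j/4}$, and almost surely all zeros are nondegenerate. By Markov's inequality and the Borel–Cantelli lemma, almost surely $N(2^j)\le j^42^{7j/4}$ for all large $j$. Since $N$ is nondecreasing, this proves Theorem 2(ii). ∎
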